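# Spurious Local Minimizers of the Hamiltonian Cycle Determinant on the Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian cycle problem on $N$ nodes can be posed as the minimization of a negative determinant over doubly stochastic matrices, with optimal value $-N$. We ask whether second-order optimality forces a Hamiltonian cycle when the graph is complete, and show that it does not. For every $\epsilon\in(0,1)$ and all large $N$, the complete graph has at least $(2-\epsilon)^N(N-1)!$ strict local minimizers with value above $-N^\epsilon$. Each satisfies strict complementarity and the second-order sufficient condition. These values are nearly the worst possible, since every stationary point with a nonzero value has value at most $-\sqrt e$. Minimizers of the same kind occur in every graph whose minimum degree exceeds $N/2$ by a large constant, and in almost every cubic graph. They cannot be removed by adding edges.

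## 1. Introduction

Let $\Gamma$ be a simple graph on $N\ge3$ nodes, with each edge regarded as two opposite arcs. We study the problem

$$
\min\{f(P):P\in\Omega(\Gamma)\},\qquad f(P)=-\det F(P),\qquad F(P)=I-P+\tfrac1N\mathbf 1\mathbf 1^\top. \tag{1.1}
$$

Here $\Omega(\Gamma)$ is the polytope of doubly stochastic matrices supported on the arcs of $\Gamma$. The objective takes values in $[-N,0]$, and the permutation matrix of a Hamiltonian cycle has value $-N$ [2].

Hager and Tarzanagh [7] use (1.1) to illustrate the benefit of negative curvature in their Newton-type active set algorithm, NPASA. On cubic graphs it finds Hamiltonian cycles more often than the competing solvers, although some runs fail. Failure on a sparse graph is unsurprising, because the arc needed for an improvement may be missing. This suggests a test of the formulation itself: *if every arc is available, is every local minimizer a Hamiltonian cycle?* When only the row sums are constrained, this is true of strict local minimizers (Remark 3.2).

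In this paper, we show that the answer for (1.1) is negative, and we determine the exponent of the loss.

- On the complete graph $K_N$, the worst local minimizer satisfies $\sqrt e\le|f|\le N^{o(1)}$. Strict local minimizers with $|f|<N^\epsilon$ outnumber the directed Hamiltonian cycles by a factor of at least $2^{N-o(N)}$ (Theorems 3.1 and 5.1).
- Every graph of minimum degree at least $N/2+r$, with $r$ large, has a strict local minimizer with $|f|\le Nr^{-1+o(1)}$ (Theorem 5.2).
- Almost every cubic graph has a strict local minimizer with $|f|=o(N)$ (Theorem 5.3).

All of these points are fractional, and all remain strict local minimizers over the set of all doubly stochastic matrices.

**Related work.** The Markov chain approach to Hamiltonian cycles goes back to Filar and Krass [5]. The determinant objective is due to Ejov, Filar, Murray, and Nguyen [2], who analyzed its global minimizers. Filar, Haythorpe, and Murray [4] gave formulas for its derivatives and expressed it as a principal minor.

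The closest work is that of Haythorpe and Murray [8]. They remark, as do the authors of [4], that local minimizers are typically far more numerous than global ones. They also note that local minimizers of the doubly stochastic problem have not been shown to be binary, and they expect that this is false. Our results confirm that expectation for the complete graph. We know of no earlier construction of a spurious local minimizer for that graph, and no earlier bound on its stationary values.

For discrete local search, Papadimitriou and Steiglitz [11] built traveling salesman instances with exponentially many poor local optima by choosing the edge weights. Problem (1.1) on $K_N$ has no data to choose. Our main tools are classical: the fundamental matrix of a Markov chain [9] and the expansion of a renewal sequence by residues [3].

**Outline.** Section 2 gives a certificate of local optimality that survives the subdivision of nodes. Section 3 bounds the stationary values on $K_N$. Section 4 constructs the minimizers, and Section 5 places them in complete, dense, and cubic graphs. Section 6 contains conclusions. A heat kernel estimate is proved in the Appendix.

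**Notations.** The vector of ones is $\mathbf 1$, the $k$th coordinate vector is $\mathbf e_k$, and $\mathrm i=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean. The bracket $[S]$ equals $1$ if the statement $S$ holds and $0$ otherwise. The letters $c$ and $C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

The set of $N\times N$ doubly stochastic matrices is $\mathcal B_N$. The *arcs* of $P\in\mathcal B_N$ are the pairs $(i,j)$ with $P_{ij}>0$. The null space of the constraints active at $P$ is

$$
\mathcal N(P)=\{D:\ D\mathbf 1=D^\top\mathbf 1=0,\ \ D_{ij}=0\text{ if }P_{ij}=0\}.
$$

## 2. Problem structure

For $P\in\mathcal B_N$, the determinant of $F(P)$ is the product of $1-\lambda$ over the eigenvalues $\lambda$ of $P$, with one copy of $\lambda=1$ omitted. Hence $f(P)<0$ exactly when $P$ is irreducible. Also, $-f(P)/N$ equals each principal minor of $I-P$ of order $N-1$ [4, Theorem 3].

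The gradient of $f$ can be computed from any solution $(W,\alpha)$ of

$$
W(I-P)=I-\mathbf 1\alpha^\top. \tag{2.1}
$$

**Lemma 2.1.** *Let $P\in\mathcal B_N$ be irreducible and let (2.1) hold. Then $\alpha^\top\mathbf 1=1$, and*

$$
\langle\nabla f(P),D\rangle=|f(P)|\operatorname{tr}(WD)\qquad\text{whenever } D\mathbf 1=D^\top\mathbf 1=0.
$$

*Proof.* Multiplying (2.1) on the right by $\mathbf 1$ gives the first claim. With $F=F(P)$, Jacobi's formula gives $\langle\nabla f(P),D\rangle=|f(P)|\operatorname{tr}(F^{-1}D)$. By (2.1) and $\mathbf 1^\top F^{-1}=\mathbf 1^\top$,

$$
W=F^{-1}-\mathbf 1\alpha^\top F^{-1}+\tfrac1NW\mathbf 1\mathbf 1^\top .
$$

The last two terms contribute nothing to $\operatorname{tr}(WD)$. ∎

We call an irreducible $P\in\Omega(K_N)$ a **trap** if it has the following two properties.

- **(T1)** Equation (2.1) has a solution with $\alpha>0$ and $W\ge0$ entrywise, such that $W_{ji}=0$ if and only if $P_{ij}>0$.
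- **(T2)** The space $\mathcal N(P)$ is nonzero, and $\nabla^2f(P)$ is positive definite on it.

By Lemma 2.1, (T1) gives the first-order conditions over $\mathcal B_N$ with strict complementarity. The multiplier of the bound $P_{ij}\ge0$ is $|f(P)|W_{ji}$. Property (T2) is then the second-order sufficient condition, and it excludes permutation matrices. We record the standard consequence.

**Lemma 2.2.** *If $P$ is a trap, then $f(P')\ge f(P)+c\|P'-P\|^2$ for all $P'\in\mathcal B_N$ near $P$. In particular, $P$ is a strict local minimizer of (1.1) for every graph containing its arcs.*

*Proof.* Put $D=P'-P$. The entries of $D$ outside the support of $P$ are nonnegative; let $\gamma$ be their sum. By (T1), $\langle\nabla f(P),D\rangle\ge c\gamma$. Write $D=D_0+D_1$ with $D_0\in\mathcal N(P)$ and $\|D_1\|\le C\gamma$. Taylor's theorem and (T2) give

$$
f(P')-f(P)\ge c\gamma+c\|D_0\|^2-C\gamma\|D\|-C\|D\|^3 .
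$$

This proves the claim for small $D$. ∎

**Remark 2.3.** At a trap the stopping test of NPASA holds, and the reduced Hessian has no direction of negative curvature. Moreover, a gradient projection step with stepsize at most one increases the distance to the trap by at most a constant factor. By Lemma 2.2 and induction, monotone gradient projection therefore stays in any prescribed neighborhood of a trap if it starts close enough.

To *split* a node $i$, add a new node $i'$, transfer the outgoing arcs of $i$ to $i'$ with their weights, and add the arc $(i,i')$ with weight one. A *subdivision* is the result of repeated splitting. Thus it replaces each node by a directed path. The next lemma lets us transfer one trap to many graphs.

**Lemma 2.4.** *If $P\in\mathcal B_n$ is a trap and $P'\in\mathcal B_N$ is a subdivision of $P$, then $P'$ is a trap and $f(P')/N=f(P)/n$.*

*Proof.* It suffices to treat one split. Delete row and column $i$ from $I-P'$. Column $i'$ is then a coordinate vector, so this minor equals the corresponding minor of $I-P$. This proves the identity for $f$. Splitting is an affine bijection between the smallest faces of $\mathcal B_n$ and $\mathcal B_{n+1}$ containing $P$ and $P'$, and the identity holds throughout these faces. Hence (T2) is preserved.

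Let $(W,\alpha)$ satisfy (T1). The diagonal of (2.1) gives $W_{ii}=1-\alpha_i$. Write $\bar j=i$ if $j=i'$, and $\bar j=j$ otherwise. Obtain $\alpha'$ by sharing $\alpha_i$ equally between $i$ and $i'$, and set

$$
W'_{jk}=W_{\bar j\bar k}+\frac{\alpha_i}2\big([j=i']+[k=i]\big)-[j=i',\,k=i].
$$

For $k=i'$, the $(j,k)$ entry of $W'(I-P')$ is $W'_{ji'}-W'_{ji}=[j=i']-\alpha_i/2$. For $k\ne i'$, it is

$$
[\bar j=k]-\alpha_k+\frac{\alpha_i}2[k=i]-[j=i',\,k=i]=[j=k]-\alpha'_k .
$$

Thus (2.1) holds. We have $W'_{i'i}=0$. Every other entry is nonnegative, and vanishes exactly when $j\ne i'$, $k\ne i$, and $W_{\bar j\bar k}=0$. These are the cases in which $(k,j)$ is one of the remaining arcs of $P'$. ∎

## 3. Global bound

Before constructing traps, we bound how poor a stationary point on the complete graph can be.

**Theorem 3.1.** *If $P$ is a stationary point of (1.1) for $\Gamma=K_N$ and $f(P)\ne0$, then $f(P)\le-\sqrt e$. In particular, this bound holds at every local minimizer.*

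*Proof.* Let $Z=F(P)^{-1}$, so that $Z(I-P)=I-\mathbf 1\mathbf 1^\top/N$. The first-order conditions provide vectors $u,v$ such that

$$
W=Z-\mathbf 1u^\top-v\mathbf 1^\top
$$

is nonnegative off the diagonal and $W_{ji}P_{ij}=0$ for all $i,j$. This matrix satisfies (2.1) for some $\alpha$. Hence $W_{jj}=1-\alpha_j$ and $\operatorname{tr}W=N-1$.

We next show that the diagonal of $W$ is nonnegative. For $i\ne j$, put $x=W^\top(\mathbf e_j-\mathbf e_i)$. Then $x-P^\top x=\mathbf e_j-\mathbf e_i$. Since $\|P^\top x\|\le\|x\|$,

$$
1=\tfrac12\|x-P^\top x\|^2\le x^\top(I-P)x=x_j-x_i\le W_{jj}+W_{ii}.
$$

Summing over $i\ne j$ gives $N-1\le(N-2)W_{jj}+\operatorname{tr}W$. Thus $W_{jj}\ge0$.

Multiply (2.1) on the right by $P^l$, take traces, and sum over $l$. Since $\operatorname{tr}(WP)=0$, we obtain

$$
S_k:=\sum_{l=1}^k(1-\operatorname{tr}P^l)=\operatorname{tr}(WP^{k+1})\ge0 .
$$

Also $S_1=1$, because $P$ has zero diagonal. For $0<r<1$, summation by parts yields

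$$
\log\prod_{\lambda\ne1}(1-r\lambda)=\sum_{k\ge1}\frac{r^k}k(1-\operatorname{tr}P^k)
=\sum_{k\ge1}S_k\Big(\frac{r^k}k-\frac{r^{k+1}}{k+1}\Big)\ge r-\frac{r^2}2 .
$$

Letting $r\to1$ proves the bound. Irreducible matrices are dense in $\Omega(K_N)$, so no local minimizer has value zero. ∎

The constant $\sqrt e$ cannot be replaced by a number larger than $e$. Indeed, the barycenter $(\mathbf 1\mathbf 1^\top-I)/(N-1)$ is stationary, with $W=(1-1/N)I$, and its value is $-(1+\frac1{N-1})^{N-1}$.

**Remark 3.2.** Suppose that the column constraints are dropped. Since $f$ is affine in each row, every strict local minimizer is then binary; see [2, 8]. A binary stochastic matrix has value $-k$ if it has a unique cycle, of length $k$. Otherwise it has the largest possible value, zero. If $k<N$, some node $v$ outside the cycle points to a node $u$ on it. On $K_N$ we may redirect the cycle arc entering $u$ to $v$, and $f$ decreases linearly along this move. Hence every strict local minimizer of the row-stochastic problem on $K_N$ is a Hamiltonian cycle.

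## 4. Local minimizer analysis

Row $j$ of a solution of (2.1) is a Green function for the Markov chain started at $j$. Property (T1) asks that this function be smallest exactly at the predecessors of $j$. We build a chain that drifts around a ring while diffusing on a $d$-dimensional torus. After one lap it is displaced by half a period in every direction, so its Green function is small just behind the starting point. The arcs are linked so that $\mathcal N(P)$ consists only of the $d$ changes of drift.

### 4.1. The limit problem

For $\kappa,\sigma>0$, define the periodic heat kernels

$$
\vartheta(\sigma,u)=\sum_{\nu\in\mathbb Z}e^{-\kappa\sigma\nu^2+2\pi\mathrm i\nu u}
=\sqrt{\frac\pi{\kappa\sigma}}\sum_{\nu\in\mathbb Z}e^{-\pi^2(u-\nu)^2/(\kappa\sigma)},
\qquad
\Theta(\sigma,\eta)=\prod_{k=1}^d\vartheta(\sigma,\eta_k). \tag{4.1}
$$

With $\mathbf h=(\frac12,\dots,\frac12)$, put

$$
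H(\sigma,\eta)=-\sigma+\sum_{j\ge1}\big(\Theta(\sigma+j,\eta+j\mathbf h)-1\big)\qquad(\sigma>-1),
$$

$$
\Phi(\eta)=-\sum_{j\ge1}\frac{\Theta(j,\,j\eta+j\mathbf h)-1}{j}.
$$

The function $\Phi$ will describe the logarithm of the determinant, and $H$ will describe the smooth part of the Green function. The following lemma is proved in the Appendix.

**Lemma 4.1.** *For every sufficiently large $d$ there is $\kappa>0$ such that:*

1. *$\partial_\sigma H(0,0)=-2/(d+2)$.*
2. *$\nabla\Phi(0)=0$, and $\nabla^2\Phi(0)$ is negative definite.*
3. *At every nonzero $(\sigma,\eta)\in[-\frac12,\frac12]^{d+1}$, we have $H(\sigma,\eta)>H(0,0)$ if $\sigma\le0$, and $\Theta(\sigma,\eta)+H(\sigma,\eta)>H(0,0)$ if $\sigma>0$.*

For the rest of this section, fix such a pair $(d,\kappa)$ with $d\ge4$ even, and put $L=2\kappa/\pi^2$. Constants may depend on this pair.

### 4.2. A family of layered matrices

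Let $p>d$ be prime, and set

$$
m=dp,\qquad a=m^d,\qquad b=a/d,\qquad g_k=m^{k-1},\qquad T=2\lfloor Lm^2/2\rfloor .
$$

All limits in this section are taken as $p\to\infty$.

Put $v_k=(T+m)/2$ for $2\le k\le d$. Choose an integer $v_1$ coprime to $m$ within $2d$ of $(T+m)/2$. This is possible because $p$ cannot divide two successive integers congruent to $1$ modulo $d$. Define

$$
M=Ta+\sum_{k=1}^dv_kg_k,\qquad n=dM .
$$

Then $\gcd(M,m)=1$, $M=Ta(1+O(1/m))$, and $n\sim dLm^{d+2}$.

The nodes are the pairs $(k,X)$, where the *layer* $k\in\{1,\dots,d\}$ is read modulo $d$ and $X\in\mathbb Z/M\mathbb Z$. For $t\in(0,1)^d$, the matrix $P(t)$ has the arcs

$$
\begin{aligned}
(k,X)&\to(k+1,X+b)&&\text{with weight }1-t_k,\\
(k,X)&\to(k+1,X+b+g_k)&&\text{with weight }t_k.
\end{aligned} \tag{4.2}
$$

We call them *short* and *long*. The matrix is doubly stochastic with zero diagonal. It is irreducible, since $d$ steps can increase $X$ by either $a$ or $a+1$.

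A matrix in $\mathcal N(P(t))$ gives opposite weights $-\tau_k(X)$ and $\tau_k(X)$ to the two arcs leaving $(k,X)$. Its column sums vanish exactly when $\tau_k(X)=\tau_k(X-g_k)$ for all $k$ and $X$. Since $g_k$ is a unit modulo $M$, each $\tau_k$ is constant. Hence

$$
\partial P/\partial t_1,\dots,\partial P/\partial t_d\quad\text{form a basis of }\mathcal N(P(t)). \tag{4.3}
$$

Introduce the polynomials

$$
Q_k(z)=z^b(1-t_k+t_kz^{g_k}),\qquad Q=Q_1\cdots Q_d,
$$

and put $\mu=Q'(1)=a(1+O(1/m))$. A *root* will always mean a solution $\rho$ of $Q(\rho)=1$. There are at most $2a$ roots, counted with multiplicity.

Now run the walk (4.2) from $(\ell,0)$ without reducing $X$ modulo $M$. Let $U_{\ell k}(X)$ be the probability that it visits $(k,X)$. This vanishes for $X<0$, and

$$
\sum_{X\ge0}U_{\ell k}(X)z^X=\frac{A_{\ell k}(z)}{1-Q(z)},\qquad A_{\ell k}=Q_\ell Q_{\ell+1}\cdots Q_{k-1}. \tag{4.4}
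$$

The cyclic product $A_{\ell k}$ has fewer than $d$ factors. The coefficients of $Q$ form a probability distribution charging both $a$ and $a+1$, so $1$ is the only root in the closed unit disk. Thus $U_{\ell k}(X)\to1/\mu$ geometrically as $X\to\infty$. For $X<M$, define

$$
G_{\ell k}(X)=\sum_{j\ge0}\Big(U_{\ell k}(X+jM)-\frac1\mu\Big)-\frac X{M\mu}. \tag{4.5}
$$

For $X<0$ we have $G_{\ell k}(X)=G_{\ell k}(X+M)$. We may therefore define an $n\times n$ matrix $G$ whose entry in row $(\ell,X_0)$ and column $(k,X_0+X)$ is $G_{\ell k}(X)$.

The next lemma gives an exact formula for the objective and an exact solution of (2.1).

**Lemma 4.2.** *The matrix $G$ satisfies (2.1) for $P(t)$, with $\alpha>0$. Moreover,*

$$
-\frac{f(P(t))}n=\frac1\mu\prod_{\rho\ne1}(1-\rho^{-M}). \tag{4.6}
$$

*Formula (4.6) also holds for complex $t$ with $\mu\ne0$.*

*Proof.* Conditioning on the last step gives

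$$
U_{\ell,k+1}(X)-(1-t_k)U_{\ell k}(X-b)-t_kU_{\ell k}(X-b-g_k)=[(k+1,X)=(\ell,0)].
$$

Substitution in (4.5) gives (2.1), with $\alpha$ equal to $Q_k'(1)/(M\mu)$ on layer $k+1$.

The Fourier transform in $X$ splits $P(t)$ into weighted cyclic shifts of order $d$, indexed by the $M$th roots of unity $\omega$. The block $\omega=1$ contributes $d$ to $\det F(P(t))$. Each other block contributes $1-Q(\omega)$. Since $Q(0)=0$,

$$
1-Q(z)=(1-z)\prod_{\rho\ne1}(1-z/\rho),\qquad \mu=\prod_{\rho\ne1}(1-1/\rho).
$$

Now use $\prod_{\omega\ne1}(1-\omega)=M$ and $\prod_{\omega\ne1}(1-\omega/\rho)=(1-\rho^{-M})/(1-\rho^{-1})$. ∎

### 4.3. The second-order condition

Write $t_k=\frac12+\beta_k/m$. We first locate the roots that matter in (4.4) and (4.6). We allow complex $\beta$ so that Cauchy's estimates can be used afterward.

**Lemma 4.3.** *The following hold for large $m$, uniformly for complex $\beta$ with $\max_k|\beta_k|\le1$.*

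1. *Every root with $|\rho|^a\le e^2$ is simple and satisfies $\rho Q'(\rho)=\mu(1+O(1/m))$. For some $R\in[1,2]$, we have $|1-Q(z)|\ge c/a$ on the circle $|z|^a=e^R$.*
2. *There are distinct roots $\rho_\nu$, indexed by $\nu\in\mathbb Z^d$ with $\|\nu\|\le\log m$, such that $\rho_0=1$, $|\rho_\nu|^a=1+o(1)$, and*
$$
\rho_\nu^{g_k}=e^{\mathrm i\xi_k},\qquad \xi_k=\xi_k(\nu)=\frac{2\pi\nu_k}m+O\Big(\frac{\|\nu\|}{m^2}\Big),\qquad1\le k\le d. \tag{4.7}
$$
3. *Every other root satisfies $M\log|\rho|\ge c(\log m)^2$.*

*Proof.* Put

$$
q(\zeta)=Q(e^{\zeta/a})=e^\zeta\prod_k\big(1-t_k+t_ke^{\zeta g_k/a}\big).
$$

On $\operatorname{Re}\zeta\le4$, each factor in the product has modulus at most $1+O(1/m)$, and its first two derivatives are $O(1/m)$. Hence $q'=q+O(1/m)$ and $q''=O(1)$ there. This proves the first assertion. It also shows that every root satisfies $a\log|\rho|\ge-1$.

If $\operatorname{Re}\zeta\le2$ and $|1-q(\zeta)|$ is below a small constant, Rouché's theorem gives a zero of $1-q$ within distance $4|1-q(\zeta)|$ of $\zeta$. The real parts of these zeros take at most $2a$ values. Choose $R\in[1,2]$ at distance at least $1/(8a)$ from all of them. This completes part 1.

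Next let $\rho$ be a root with $r=a\log|\rho|\le2$. Put $g_{d+1}=a$, and write $\rho^{g_k}=e^{\mathrm i\xi_k}$ with $\operatorname{Re}\xi_k\in(-\pi,\pi]$ for $1\le k\le d+1$. The relations

$$
m\xi_k-\xi_{k+1}=2\pi\nu_k,\qquad1\le k\le d, \tag{4.8}
$$

assign a label $\nu\in\mathbb Z^d$ to $\rho$. Define

$$
\varphi_k(\xi)=1-t_k+t_ke^{\mathrm i\xi}=e^{\mathrm i\xi/2}\Big(\cos\frac\xi2+\frac{2\mathrm i\beta_k}m\sin\frac\xi2\Big).
$$

For real $|\xi|\le\pi$, we have $|\varphi_k(\xi)|\le1-\xi^2/\pi^2+|\xi|/m$. Since $|\operatorname{Im}\xi_k|\le|r|/m$ for $k\le d$, the equation $|Q(\rho)|=1$ gives

$$
r=-\sum_{k=1}^d\log|\varphi_k(\xi_k)|\ge\frac1{2\pi^2}\sum_{k=1}^d(\operatorname{Re}\xi_k)^2-\frac C{m^2}-\frac{C|r|}m .
$$

By (4.8), $2\pi|\nu_k|\le m|\operatorname{Re}\xi_k|+\pi$. It follows that $m^2r\ge c\|\nu\|^2-C$. As $M/a\asymp m^2$, the bound in part 3 holds whenever $\|\nu\|>\log m$. It also holds for roots with $r>2$.

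Finally, fix $\nu$ with $\|\nu\|\le\log m$. Equations (4.8) express $\xi_1,\dots,\xi_d$ as affine functions of $w=\xi_{d+1}$, with slopes at most $1/m$. On the disk $|w|\le6$ they are $O((\log m)/m)$. Roots with label $\nu$ correspond, through $\rho=e^{\mathrm i\xi_1}$, to the solutions in this disk of

$$
w=\mathrm i\sum_{k=1}^d\log\varphi_k(\xi_k),
$$

where the logarithms are principal. The right side is a contraction of the disk into itself. Hence there is exactly one such root, which we call $\rho_\nu$.

At the fixed point, $|w|\le C\max_{k\le d}|\xi_k|\le C(\|\nu\|+|w|)/m$. Thus all of $\xi_1,\dots,\xi_{d+1}$ are $O(\|\nu\|/m)$, and (4.8) gives (4.7). ∎

We now introduce space and time coordinates for the walk started at $(\ell,0)$. For $s\in\mathbb Z$, let $s_k$ be the signed number of steps taken from layer $k$ between times $0$ and $s$:

$$
s_k=\begin{cases}\#\{0\le j<s:\ \ell+j\equiv k \pmod d\},&s\ge0,\\[2pt]
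-\#\{s\le j<0:\ \ell+j\equiv k\pmod d\},&s<0.\end{cases}
$$

Then $\sum_ks_k=s$, and each $s_k$ is $\lfloor s/d\rfloor$ or $\lceil s/d\rceil$. A *site* is a pair $(s,y)\in\mathbb Z\times\mathbb Z^d$ with $y_k\equiv s_k\pmod2$ for every $k$. It represents the node $(\ell+s,X(s,y))$, where

$$
X(s,y)=sb+\sum_kg_k\frac{s_k+y_k}2 .
$$

For a path of the walk, $y_k$ is the number of long steps minus the number of short steps from layer $k$. The two predecessors of $(\ell,0)$ are represented by the *predecessor sites* $(-1,\pm\mathbf e_{\ell-1})$.

At a root we have $A_{\ell,\ell+s}(\rho)=\prod_kQ_k(\rho)^{s_k}$. Consequently,

$$
\chi_\nu(s,y):=A_{\ell,\ell+s}(\rho_\nu)\,\rho_\nu^{-X(s,y)}=\exp\sum_k\Big(s_k\psi_k-\frac{\mathrm i}2\xi_ky_k\Big), \tag{4.9}
$$

where, by (4.7),

$$
\psi_k=\log\Big(\cos\frac{\xi_k}2+\frac{2\mathrm i\beta_k}m\sin\frac{\xi_k}2\Big)
=\frac1{m^2}\Big(-\frac{\pi^2\nu_k^2}2+2\pi\mathrm i\beta_k\nu_k+O\Big(\frac{\|\nu\|^2}m\Big)\Big). \tag{4.10}
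$$

Our choice of $M$ says that $M=X(dT,y^*)$, with $y_k^*=2v_k-T=m+O(1)$. Therefore

$$
\rho_\nu^{-M}=\exp\Big(-\kappa\|\nu\|^2+2\pi\mathrm i\,\nu^\top(L\beta+\mathbf h)+O(\|\nu\|^2/m)\Big). \tag{4.11}
$$

These estimates produce a nondegenerate minimizer on the face (4.2).

**Lemma 4.4.** *For large $m$ there is a real vector $\beta=o(1)$ such that the corresponding $t$ is a critical point of $f(P(t))$, the matrix $P(t)$ satisfies (T2), and $|f(P(t))|\asymp n/a$.*

*Proof.* By Lemma 4.3, the roots other than the $\rho_\nu$ contribute a factor $1+O(ae^{-c(\log m)^2})=1+o(1)$ to (4.6). By (4.11) and dominated convergence,

$$
-\frac anf(P(t))\longrightarrow\prod_{\nu\ne0}\Big(1-e^{-\kappa\|\nu\|^2+2\pi\mathrm i\nu^\top(L\beta+\mathbf h)}\Big)
$$

uniformly on the complex polydisk $\max_k|\beta_k|\le1$. The left side is a polynomial in $\beta$, so its derivatives also converge near zero.

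For real $\beta$, expanding the logarithms shows that the limit is $\exp\Phi(L\beta)$. By Lemma 4.1, it has a nondegenerate local maximum at zero. Hence $-f(P(t))$ has a local maximum with negative definite Hessian at some real $\beta=o(1)$. Property (T2) follows from (4.3). ∎

### 4.4. The first-order condition

From now on, $\beta$ is the vector of Lemma 4.4. It remains to show that every unused arc has a positive multiplier.

We consider sites with $|s|\le\frac23dT$ and $\max_k|y_k|\le2m$, and use the scaled coordinates

$$
\sigma=\frac s{dT},\qquad\eta=\frac y{2m}.
$$

For these sites $X(s,y)/M=\sigma+O(1/m)$, so $|X(s,y)|\le\frac34M$. Write $U(s,y)$ and $G(s,y)$ for the values of $U_{\ell,\ell+s}$ and $G_{\ell,\ell+s}$ at $X(s,y)$. Define $H_m$ by

$$
\mu G(s,y)=\mu U(s,y)-1+H_m(s,y). \tag{4.12}
$$

By Lemmas 2.1 and 4.2, the derivative of $f(P(t))$ with respect to $t_{\ell-1}$ is

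$$
M|f(P(t))|\,\big(G(-1,-\mathbf e_{\ell-1})-G(-1,\mathbf e_{\ell-1})\big).
$$

This derivative is zero, and $U$ vanishes at both predecessor sites. Hence $H_m$ takes a common value $H_m^*$ at these two sites.

The next lemma describes the Green function both on the scale of the torus and near the starting node. Put

$$
\Delta(s,y)=d(\|y\|^2-1)-2(s+1),\qquad\Lambda(s,y)=1+|s|+\|y\|^2 .
$$

**Lemma 4.5.** *The following hold uniformly in $\ell$ and in the sites just specified.*

1. *$H_m(s,y)=H(\sigma,\eta)+o(1)$. If $\sigma$ is bounded below by a positive constant, then $\mu U(s,y)=\Theta(\sigma,\eta)+o(1)$.*
2. *If $\delta>0$ is small, $|s|\le\delta m^2$, and $\|y\|\le\delta m$, then*
$$
dT\big(H_m(s,y)-H_m^*\big)=\frac{\Delta(s,y)}{d+2}+O\big((\delta+o(1))\Lambda(s,y)\big). \tag{4.13}
$$
*The implied constant is independent of $\delta$.*

*Proof.* Apply Cauchy's formula to (4.4), and move the contour to the circle of Lemma 4.3. The numerator $A_{\ell k}$ is bounded on the enclosed disk. For $X\ge0$, this gives

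$$
\mu U_{\ell k}(X)=1+\sum_\nu\frac{\mu}{\rho_\nu Q'(\rho_\nu)}A_{\ell k}(\rho_\nu)\rho_\nu^{-X}+O\big(a^2e^{-c(\log m)^2X/M}\big). \tag{4.14}
$$

Here and below, sums involving the roots run over $0<\|\nu\|\le\log m$. Sum (4.14) at the points $X(s,y)+jM$, $j\ge1$, to obtain

$$
H_m(s,y)=-\frac{X(s,y)}M+\sum_\nu c_\nu\chi_\nu(s,y)+O(m^{-3}),\qquad
c_\nu=\frac{\mu}{\rho_\nu Q'(\rho_\nu)}\,\frac{\rho_\nu^{-M}}{1-\rho_\nu^{-M}}. \tag{4.15}
$$

Let $\lambda_\nu=(-1)^{\nu_1+\dots+\nu_d}e^{-\kappa\|\nu\|^2}$. Since $\beta=o(1)$, equations (4.9)–(4.11) give

$$
c_\nu\to\frac{\lambda_\nu}{1-\lambda_\nu},\qquad|c_\nu|\le Ce^{-0.9\kappa\|\nu\|^2},\qquad
\chi_\nu(s,y)=e^{-\kappa\sigma\|\nu\|^2-2\pi\mathrm i\nu^\top\eta+o(1)\|\nu\|^2}.
$$

On the other hand, (4.1) gives

$$
H(\sigma,\eta)=-\sigma+\sum_{\nu\ne0}\frac{\lambda_\nu}{1-\lambda_\nu}e^{-\kappa\sigma\|\nu\|^2-2\pi\mathrm i\nu^\top\eta}. \tag{4.16}
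$$

Part 1 follows from (4.14)–(4.16) by dominated convergence.

For part 2, Taylor expansion of (4.9) gives

$$
\chi_\nu(s,y)=1+\sum_ks_k\psi_k-\frac{\mathrm i}2\xi^\top y-\frac18(\xi^\top y)^2+O\big(\delta\|\nu\|^6e^{C\delta\|\nu\|^2}\Lambda/m^2\big).
$$

For small $\delta$, the remainders are summable against $c_\nu$.

The numbers $\lambda_\nu$ are invariant under permutations and sign changes of the coordinates of $\nu$. Together with (4.16) and Lemma 4.1(1), this gives

$$
dT\sum_\nu c_\nu\psi_k\to-\kappa\sum_{\nu\ne0}\frac{\|\nu\|^2\lambda_\nu}{1-\lambda_\nu}=1+\partial_\sigma H(0,0)=\frac d{d+2},
$$

$$
-\frac{dT}8\sum_\nu c_\nu\xi_k\xi_l\to\frac d{d+2}\,[k=l].
$$

Also $dT\,X(s,y)/M=s+O(\Lambda/m)$. Substitution in (4.15) yields

$$
dT\big(H_m(s,y)-H_m(0,0)\big)=\frac{d\|y\|^2-2s}{d+2}+B^\top y+O\big((\delta+o(1))\Lambda\big), \tag{4.17}
$$

uniformly in small $\delta$. Here $B=-\frac{\mathrm i}2dT\sum_\nu c_\nu\xi(\nu)$, which does not depend on $\ell$.

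Apply (4.17) to the two predecessor sites, with $\delta=1/m$. Since $H_m$ agrees at these sites, $B_{\ell-1}=o(1)$. This holds for every $\ell$, so $B=o(1)$. Subtracting (4.17) at a predecessor site now proves (4.13). ∎

We can now prove the main existence result.

**Theorem 4.6.** *For every sufficiently large even $d$ and all sufficiently large primes $p$, the matrix $P(t)$ of Lemma 4.4 is a trap on $n$ nodes, and*

$$
|f(P(t))|\asymp n^{2/(d+2)} .
$$

*Proof.* Lemma 4.4 gives (T2) and the value, since $n/a\asymp m^2$. We show that each row of $G$ attains its minimum exactly at the two predecessors of the row's node. Subtracting from each row its minimum preserves (2.1), and so gives (T1). By translation invariance, it suffices to treat the rows $(\ell,0)$.

First, every node is represented by a site with

$$
|\sigma|\le\tfrac12+O(1/m),\qquad\max_k|y_k|\le m+5. \tag{4.18}
$$

To see this, take its coordinate $X$ in $[-M/2,M/2]$. The quantity $sb+\sum_kg_k\lfloor s_k/2\rfloor$ increases by an amount between $a$ and $a+2m^{d-1}$ when $s$ increases by $d$. We may therefore choose $s$, in the residue class required by the layer, so that this quantity is within $a/2+m^{d-1}$ of $X$. Write the remainder as $\sum_kn_kg_k$, with integers $|n_k|\le m/2+2$. Then $y_k=2(\lfloor s_k/2\rfloor+n_k)-s_k$ gives the required site.

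By (4.12), it remains to prove

$$
\mu U(s,y)+H_m(s,y)>H_m^* \tag{4.19}
$$

at every site satisfying (4.18), other than the predecessor sites. Let

$$
\mathcal C=\{(s,y):\ s\ge0,\ \ |y_k|\le s_k\text{ for all }k,\ \ \|y\|^2\le8(s+1)\}.
$$

Call a site *near* if $|s|\le\delta m^2$ and $\|y\|\le\delta m$. The small constant $\delta$ is fixed in the first two cases below, independently of $m$.

**Case 1.** *The site is near and lies outside $\mathcal C$.* We claim that $\Delta\ge c\Lambda$, with $c$ depending only on $d$.

Suppose first that $s<0$. If $s=-1$, parity forces $\|y\|^2>1$, since the predecessor sites are excluded. Hence $\Delta>0$. If $s\le-2$ and $y\ne0$, then $\Delta\ge2$. If $s\le-2$ and $y=0$, all the $s_k$ are even and hence equal. Then $s\le-2d$ and $\Delta\ge3d-2$. Thus $\Delta\ge1$ in each situation. Since also $\Delta\ge\Lambda-d-3$, the claim follows.

If $s\ge0$ and $\|y\|^2>8(s+1)$, then $\Delta\ge\|y\|^2/2\ge\Lambda/4$.

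In the remaining situation, $s\ge0$, $\|y\|^2\le8(s+1)$, and parity gives $|y_k|\ge s_k+2$ for some $k$. Then

$$
\|y\|^2-1\ge(s_k+1)(s_k+3)\ge3(s+1)/d,
$$

so $\Delta\ge s+1\ge\Lambda/9$.

This proves the claim. For small $\delta$ and large $m$, (4.13) gives $H_m(s,y)>H_m^*$. Since $U\ge0$, (4.19) follows.

**Case 2.** *The site is near and lies in $\mathcal C$.* Counting the paths with the prescribed numbers of long steps gives

$$
U(s,y)\ge\prod_k\binom{s_k}{(s_k+y_k)/2}2^{-s_k}\,\big(4t_k(1-t_k)\big)^{s_k/2}\Big(\frac{t_k}{1-t_k}\Big)^{y_k/2}.
$$

We have $|y_k|\le s_k$ and $y_k^2\le8d(s_k+1)$. By Stirling's formula, each symmetric binomial probability is at least $c(1+s)^{-1/2}$. The factors involving $t_k$ are $\exp O(s/m^2+\|y\|/m)$, so they are bounded below. Hence

$$
\mu U(s,y)\ge cm^d(1+s)^{-d/2}\ge c(2\delta)^{-d/2},
$$

with $c$ independent of $\delta$. By (4.13), $|H_m(s,y)-H_m^*|=O(\delta)$. Thus (4.19) holds when $\delta$ is small.

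**Case 3.** *The site is not near.* The point $(\sigma,\eta)$ lies within $o(1)$ of a fixed compact subset $\mathcal K$ of $[-\frac12,\frac12]^{d+1}\setminus\{0\}$. By Lemma 4.1(3) and continuity, there are $\delta',\epsilon'>0$ such that, on $\mathcal K$,

$$
H\ge H(0,0)+\epsilon'\ \text{ where }\sigma\le2\delta',\qquad
\Theta+H\ge H(0,0)+\epsilon'\ \text{ where }\sigma\ge\delta'/2 .
$$

Lemma 4.5(1) gives $H_m^*\to H(0,0)$. If $\sigma\le\delta'$, then (4.19) follows from $U\ge0$ and the convergence of $H_m$. If $\sigma>\delta'$, it follows from the convergence of both $H_m$ and $\mu U$. ∎

## 5. Consequences for the Hamiltonian cycle problem

We call the matrices of Theorem 4.6 *basic traps*. For fixed $d$, the ratio of their successive orders tends to one, because the same is true of successive primes. By Lemma 2.4, every subdivision of a basic trap of order $n$ to $N$ nodes is a trap with

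$$
|f|\asymp Nn^{-d/(d+2)} . \tag{5.1}
$$

### 5.1. Complete graphs

The graph $K_N$ has $(N-1)!$ directed Hamiltonian cycles. The next theorem shows that they form an exponentially small fraction of the strict local minimizers.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ and all sufficiently large $N$, the polytope $\Omega(K_N)$ contains at least $(2-\epsilon)^N(N-1)!$ traps with $f>-N^\epsilon$.*

*Proof.* Choose a large even $d$ with $2/(d+2)<\epsilon$, and a basic trap of order $n=(\frac12+o(1))N$. By (5.1), its subdivisions to $N$ nodes have the required value.

There are $N!\binom{N-1}{n-1}$ ways to arrange the $N$ labeled nodes into nonempty paths indexed by the nodes of the basic trap. The resulting matrix determines the paths, through its entries equal to one. It then determines their indexing up to an automorphism of the digraph (4.2).

This digraph has at most $2n$ automorphisms. Indeed, all its indegrees and outdegrees are two. An automorphism fixing an arc therefore fixes the other arc with the same tail, and the other arc with the same head. Since $g_k$ is a unit modulo $M$, it fixes two consecutive layers pointwise. Each node is determined by its pair of predecessors, so it fixes every layer. Thus an automorphism is determined by the image of one arc.

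The number of distinct traps is consequently at least

$$
\frac{N!}{2n}\binom{N-1}{n-1}=2^{N-o(N)}(N-1)!\,.\qquad∎
$$

Together with Theorem 3.1, this shows that the worst local minimizer on $K_N$ has value $-N^{o(1)}$, against an optimal value of $-N$.

### 5.2. Dense graphs

We use two published results.

- A graph with $N\ge32\Delta\gamma^{-\Delta}k$ nodes and at least $\gamma\binom N2$ edges contains every bipartite graph with $k$ nodes and maximum degree $\Delta\ge1$ (Fox and Sudakov [6, Theorem 1.1]).
- In a graph with $N'$ nodes and minimum degree at least $(N'+1)/2$, every two nodes are joined by a Hamiltonian path (Ore [10]).

**Theorem 5.2.** *For every $\epsilon>0$ there is $r_0$ with the following property. If $r\ge r_0$ and $\Gamma$ has minimum degree at least $N/2+r$, then $\Omega(\Gamma)$ contains a trap with $|f|\le Nr^{-1+\epsilon}$.*

*Proof.* Choose a large even $d$ with $2/(d+2)<\epsilon$, and a basic trap with $r/4096\le n+1\le r/2048$. Split one node $i$, and omit the arc $(i,i')$. The underlying graph has maximum degree four, and it is bipartite because $d$ is even. The first result, with $\gamma=\frac12$, embeds it in $\Gamma$.

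Remove from $\Gamma$ the $n-1$ embedded nodes other than $i$ and $i'$. The remaining graph satisfies the degree condition of the second result, so it has a Hamiltonian path from $i$ to $i'$. This path completes a spanning subdivision of the basic trap. Now apply (5.1). ∎

### 5.3. Cubic graphs

The experiments in [7] concern mainly cubic graphs. To treat these we use the pairing model, in which each node carries three points and all points are matched uniformly at random. The following facts are known, as $N\to\infty$ through even values.

- The pairing gives a simple graph with probability bounded away from zero, and that graph is uniformly distributed. In a uniform cubic graph, the number of cycles of a fixed length $k\ge3$ is asymptotically Poisson with mean $2^k/(2k)$. These cycles are disjoint with probability tending to one [1, 13].
- Choose a fixed number of edges of a uniform cubic graph at random, together with orientations and a cyclic order. With probability tending to one, some Hamiltonian cycle traverses these edges in that order and with those orientations (Robinson and Wormald [12]).

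**Theorem 5.3.** *Let $\epsilon>0$, and let $\Gamma$ be a uniformly random cubic graph on $N$ nodes. With probability tending to one, $\Omega(\Gamma)$ contains a trap with $|f|<\epsilon N$.*

*Proof.* Fix $d$ and a basic trap with $|f|/n<\epsilon$. Number its nodes $1,\dots,n$, and split each node $i$ into $i$ and $i'$. With directions ignored, the arcs of fractional weight form $d$ disjoint cycles of length $2M$.

Call a labeled copy of these cycles in $\Gamma$ a *frame*. Call the frame *good* if $\Gamma$ has disjoint paths from $i$ to $i'$, for $1\le i\le n$, that together cover all nodes. A good frame gives a spanning subdivision, and hence the required trap.

In the pairing model, condition on the pairs forming a given frame. With probability $1-o(1)$, the $2n$ unused points of the frame have partners outside it. Delete the frame. For each $i$, join the partner of $i'$ to the partner of $i+1$, with indices modulo $n$, and orient the new pair in this direction.

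The result is a uniform pairing on $N-2n$ nodes, with $n$ uniformly chosen ordered and oriented pairs. The expected number of pairs lying in loops or multiple edges is bounded. Hence, with probability $1-o(1)$, none of the chosen pairs is of this kind. In that event, the new graph is simple whenever the original graph is.

Apply the theorem of Robinson and Wormald to the new graph. Deleting the chosen edges from the Hamiltonian cycle leaves paths from the partner of $i$ to the partner of $i'$. These paths cover all nodes outside the frame. Thus the conditional probability that the original graph is simple and the frame is not good is $o(1)$.

The expected number of frames is bounded. Therefore, with probability tending to one, every frame in $\Gamma$ is good. The probability that a frame exists tends to the probability that a Poisson variable of mean $4^M/(4M)$ is at least $d$. This can be made arbitrarily close to one by fixing a larger basic trap at the outset. ∎

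## 6. Conclusions

The doubly stochastic determinant formulation has poor local minimizers even when every arc is available. On the complete graph they are exponentially more numerous than the Hamiltonian cycles. The worst of them improve on the barycenter by a factor of at most $N^{o(1)}$. Since they satisfy strict complementarity and the second-order sufficient condition, no stronger test of local optimality can reject them.

The results are asymptotic. The orders produced by the proof are very large, so they do not account for individual failures on the small graphs in [7]. Nor does the count in Theorem 5.1 measure basins of attraction. It remains open how small a trap can be, and how often a descent method on $K_N$ reaches one from a random starting point.

## Appendix

### Proof of Lemma 4.1

In this proof $d\to\infty$, and all implied constants are absolute. Put $x_0=\log\log d$. Parametrize $\kappa$ by

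$$
x=2de^{-\kappa}\in[x_0,2x_0],
$$

so that $\kappa\sim\log d$. Let $z=xe^{-\kappa\sigma}$ and $J=[-1/\kappa,\frac12]$. For $\sigma\in J$ we have $z\le6x_0$, and hence $e^{-z}\ge(\log d)^{-6}$.

By (4.1),

$$
\vartheta(1+\sigma,\tfrac12)=1-\frac zd+2\sum_{\nu\ge2}(-1)^\nu\Big(\frac z{2d}\Big)^{\nu^2}.
$$

Thus $\log\Theta(1+\sigma,\mathbf h)+z$ is an analytic function of $z$, of size $O(x_0^2/d)$ on $|z|\le7x_0$. For $j\ge2$, the function $\Theta(\sigma+j,\eta)-1$ and its first two $\sigma$-derivatives are $O(\kappa^2de^{-\kappa(\sigma+j)})$. Since $\partial_\sigma=-\kappa z\,\partial_z$, it follows that

$$
H(\sigma,0)=-\sigma-1+e^{-z}+O(d^{-1/2})\qquad\text{in the norm of }C^2(J). \tag{A.1}
$$

*Part 1.* By (A.1), $1+\partial_\sigma H(0,0)=\kappa xe^{-x}+O(d^{-1/2})$. This tends to infinity at $x=x_0$ and to zero at $x=2x_0$. By continuity, it equals $d/(d+2)$ at some intermediate $x$. Fix this $x$. Then

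$$
\kappa xe^{-x}\to1,\qquad H(0,0)=-1+o(1/\kappa). \tag{A.2}
$$

*Part 2.* Put $V(\eta)=\sum_k(1-\cos2\pi\eta_k)$. Then $V(j\eta)\le j^2V(\eta)$, and $V(\eta)\ge8\|\eta\|^2$ on $[-\frac12,\frac12]^d$. The inequality $1-\cos2\pi\nu u\le\nu^2(1-\cos2\pi u)$ gives

$$
\vartheta(\sigma+j,u+\tfrac j2)-\vartheta(\sigma+j,\tfrac j2)=(-1)^{j+1}(2+o(1))e^{-\kappa(\sigma+j)}(1-\cos2\pi u),
$$

uniformly for $\sigma\in J$, $j\ge1$, and real $u$.

For $j=1$, every factor of $\Theta$ increases when $\eta$ is added to $\mathbf h$. Hence

$$
\Theta(\sigma+1,\eta+\mathbf h)-\Theta(\sigma+1,\mathbf h)\ge(1-o(1))\frac{ze^{-z}}dV(\eta).
$$

For $j\ge2$, all partial products of the factors are $1+o(1)$. Telescoping gives

$$
\big|\Theta(\sigma+j,\eta+j\mathbf h)-\Theta(\sigma+j,j\mathbf h)\big|\le\frac{2z}de^{-\kappa(j-1)}V(\eta).
$$

Since $\sum_{j\ge2}je^{-\kappa(j-1)}=O(x_0/d)=o(e^{-z})$, we conclude that

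$$
H(\sigma,\eta)-H(\sigma,0)\ge\frac{ze^{-z}}{2d}V(\eta)\quad(\sigma\in J),\qquad
\Phi(\eta)-\Phi(0)\le-\frac{xe^{-x}}{2d}V(\eta). \tag{A.3}
$$

The second inequality proves part 2.

*Part 3.* By (A.1),

$$
\partial_\sigma^2H(\sigma,0)=\kappa^2z(z-1)e^{-z}+O(d^{-1/2}). \tag{A.4}
$$

Hence $H(\cdot,0)$ is strictly convex on the subinterval of $J$ where $z\ge2$. This subinterval contains $[-1/\kappa,1/d]$. There are four ranges of $\sigma$ to consider.

**Case 1.** $-\frac12\le\sigma\le-1/\kappa$. The term $j=1$ in the sum defining $H$ is at least $-1$. The later terms total $O(de^{-3\kappa/2})=o(1/\kappa)$. Thus $H(\sigma,\eta)\ge-1+(1-o(1))/\kappa$, which exceeds $H(0,0)$ by (A.2).

**Case 2.** $-1/\kappa\le\sigma\le0$. The function $H(\cdot,0)$ is convex here and has negative slope at zero, so it is strictly decreasing. The claim follows from (A.3).

**Case 3.** $1/d\le\sigma\le\frac12$. On $[0,1/d]$ we have $z=x+o(1)$, so the second derivative (A.4) is $(1+o(1))\kappa x$. This tends to infinity, while the slope at zero is $-2/(d+2)$. Hence $H(1/d,0)>H(0,0)$. By convexity, $H(\sigma,0)>H(0,0)$ for all $\sigma\ge1/d$ with $z\ge2$.

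If $z\le2$, then $e^{-z}-\sigma\ge0.03$. For $\sigma\le0.1$ this follows from $e^{-2}>0.13$, and for $\sigma\ge0.1$ it follows from $z=o(1)$. By (A.1) and (A.2), we again have $H(\sigma,0)>H(0,0)$. Now use (A.3) and $\Theta>0$.

**Case 4.** $0<\sigma<1/d$. Here $ze^{-z}\ge1/(2\kappa)$ by (A.2). Convexity and (A.3) give

$$
H(\sigma,\eta)-H(0,0)\ge\frac2d\Big(\frac{\|\eta\|^2}\kappa-\sigma\Big).
$$

This proves the claim if $\|\eta\|^2>\kappa\sigma$. Otherwise, the second series in (4.1) gives

$$
\Theta(\sigma,\eta)\ge\Big(\frac\pi{\kappa\sigma}\Big)^{d/2}e^{-\pi^2}>1>\frac{2\sigma}d,
$$

and so $\Theta(\sigma,\eta)+H(\sigma,\eta)>H(0,0)$. ∎
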